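# Large Deviations and Escape Times for Stochastic Approximations with Degenerate Noise on a Manifold of Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the projected algorithm $X_{n+1}=\Pi_G(X_n+\epsilon[b(X_n)+\sigma(X_n)\xi_n])$, with smooth coefficients and bounded i.i.d. noise. Suppose that the mean ODE has a normally attracting manifold $M$ of stationary points interior to $G$, and that on $M$ the noise has no component along $M$. This occurs for stochastic gradient descent on overparametrized models. Over $\epsilon^{-2}$ steps the iterates follow a noise-induced ODE on $M$. We prove large deviations upper and lower bounds on this time scale, with no rank or controllability condition. The cost has two parts of the same order: the usual action, and the value of a linear-quadratic control problem for the fluctuations about $M$. For a domain attracted to a linearly stable point of the induced ODE, this cost gives the exponent of the mean escape time, under a continuity condition on the domain. The usual action can overestimate the exponent by an arbitrarily large factor. A least squares example is solved in closed form. In it, the sharper of two minima can be exponentially more stable than the flatter one.

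## I. Introduction

Let $G\subset R^r$ be a compact convex set with nonempty interior, and let $\Pi_G$ be the nearest point projection onto $G$. We study the algorithm

$$X_{n+1}=\Pi_G\big(X_n+\epsilon[b(X_n)+\sigma(X_n)\xi_n]\big),\tag{1.1}$$

where the $\xi_n$ are bounded, i.i.d. and centered. Let $\tau_D$ be the first $n$ with $X_n\notin D$. Dupuis and Kushner [1] proposed measuring the stability of such algorithms by escape times. For an asymptotically stable point $\theta$ of the mean ODE, and a suitable $D$ in its domain of attraction, they proved

$$\lim_\epsilon\ \epsilon\log E\tau_D=S_D(\theta),\tag{1.2}$$

where $S_D(\theta)$ is the least action needed to leave $D$ from $\theta$. Their proof assumes that the noise is nondegenerate, or else that nearby points can be steered cheaply to $\theta$. Their discussion of global behavior assumes nondegeneracy. So do the classical theory [2], the recent large deviations treatments of stochastic gradient descent [3], [4], and the study of singular wells in [5]. With nondegenerate noise, motion along a manifold of stationary points is free, and the manifold acts as a single state.

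For overparametrized models the situation is different. The minimizers often form a manifold $M$ along which every sample loss is constant, so that on $M$ all stochastic gradients are normal to $M$. The question of interest is where on $M$ the algorithm settles, and for how long. Li, Wang and Arora [6], using Katzenberger's theorem [7] and following [8], [9], showed that on the time scale $t=\epsilon^2n$ the iterates follow an ODE

$$\dot y=h(y),\qquad y\in M.\tag{1.3}$$

For least squares with label noise, (1.3) decreases the trace of the Hessian. This limit does not say how long the algorithm stays near a stable point of (1.3), or which of two such points is the more stable.

Here we answer these questions. There are two ways to move against (1.3). One can bias the noise by $O(1)$ for $O(\epsilon^{-1})$ steps, which is what the action of [1] measures. One can also bias it by $O(\sqrt\epsilon)$ for $O(\epsilon^{-2})$ steps, in correlation with the $O(\sqrt\epsilon)$ random distance from $M$. Both have probability $\exp(-O(1/\epsilon))$. The usual action misses the second mechanism, since it charges for every displacement from $M$, including those which the noise supplies free.

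Theorem 1 shows that, when $M$ is normally attracting and interior to $G$, concatenations of these two kinds of motion account for the large deviations on the time scale of (1.3). Theorem 2 gives

$$U_D^-\le\varliminf_\epsilon\epsilon\log E\tau_D\le\varlimsup_\epsilon\epsilon\log E\tau_D\le U_D^+,\tag{1.4}$$

where $U_D^-$ and $U_D^+$ are the least combined costs of approaching and of crossing $\partial D$. This holds with no controllability assumption if $\bar D$ is attracted to a linearly stable point of (1.3). Under a second order nondegeneracy condition, the theorem also covers passage over saddle points of a gradient-like (1.3). In the example of Section VII, the exponent can be changed without changing the mean loss, the noise covariance on $M$, or (1.3).

Several ingredients have precedents. Large deviations of quadratic functionals of Gaussian processes are treated in [10]. Bouchet, Grafke, Tangarife and Vanden-Eijnden [11] derived a Riccati formula for the Hamiltonian of a slow variable driven quadratically by a fast linear diffusion, and our slow cost is of that type. We use the relative entropy method of [12] and a version of the cycle argument of [2]. The control formulation of degenerate exit problems goes back at least to [13]. The new points are the combined cost, the proof that it governs (1.1), and the resulting escape law.

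Section II gives the assumptions and defines the cost. Sections III and IV contain the deterministic and the stochastic estimates. The large deviations bounds are proved in Section V and the escape law in Section VI. Section VII contains the example and some remarks.

## II. Problem Formulation, Assumptions and Definitions

Open sets and neighborhoods in the state space are relative to $G$, and $V_\delta$ is the $\delta$-neighborhood of $V$. Constants $C$ may depend on the compact sets and the bounds on cost and time in force, but not on $\epsilon$ or $\delta$. A matrix is *stable* if its eigenvalues have negative real parts. We assume throughout:

**(A1)** $b$ and $\sigma$ are $C^\infty$. The $\xi_n\in R^m$ are i.i.d. and bounded, with mean zero and covariance $I$.

**(A2)** $M$ is a smooth embedded submanifold, without boundary, of the interior of $G$. For $y\in M$, $b(y)=0$ and $Db(y)$ has $r-\dim M$ eigenvalues with negative real part.

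**(A3)** For $y\in M$, the columns $\sigma_j(y)$ lie in the range of $Db(y)$.

Any smooth algorithm whose i.i.d. noise takes finitely many values can be put in the form (1.1), (A1). For a stochastic gradient method satisfying (A2), condition (A3) holds if each sample loss is constant on $M$.

**The fast system.** Let $\ell(u)=\sup_\alpha[\alpha\cdot u-\log Ee^{\alpha\cdot\xi}]$. This is the minimum relative entropy, with respect to the law of $\xi$, of a law with mean $u$. It is infinite off a bounded set, $\ell(u)\ge|u|^2/C$, and $\ell(u)=\frac12|u|^2+O(|u|^3)$ near $0$. Let $\Pi_G(x,v)$ be the projection of $v$ on the tangent cone of $G$ at $x$. In control form, the action of [1] is the cost $\int\ell(u)ds$ of

$$\dot x=\Pi_G\big(x,\ b(x)+\sigma(x)u\big).\tag{2.1}$$

We call $\int|u|^2ds$ the *energy* of the control.

Let $\mathcal O$ be the set of $x$ from which the solution with $u=0$ converges to a point $\pi(x)\in M$. By (A2), $\mathcal O$ is an open set containing $M$, the convergence is exponential and locally uniform, and $\pi$ is smooth near $M$ (see [14], [7]). Hence $\pi$ is locally Lipschitz on $\mathcal O$. Near $M$ we have $D\pi\,b=0$. For $y\in M$, $D\pi(y)$ is the projection on $T_yM$ along the range of $Db(y)$. Thus (A3) says that $D\pi\,\sigma=0$ on $M$.

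**Coordinates near $M$.** Write $y=\pi(x)$ and $z=x-y$. Define

$$A(x)=\int_0^1(Db-D\pi)(y+sz)ds,\qquad \Lambda_j(x)=\int_0^1D(D\pi\,\sigma_j)(y+sz)ds,$$

and $B=\sigma-D\pi\,\sigma$. Since $\pi(y+z)=\pi(y)$,

$$b(x)=A(x)z,\qquad D\pi(x)\sigma_j(x)=\Lambda_j(x)z.\tag{2.2}$$

On $M$, the matrix $A$ is stable and $B=\sigma$. For an $r\times m$ matrix $K$ with columns $K_j$, write $\Lambda\cdot K=\sum_j\Lambda_jK_j$. The vector field in (1.3) is

$$h(y)=\tfrac12\sum_jD^2\pi(y)[\sigma_j(y),\sigma_j(y)].\tag{2.3}$$

Both $h(y)$ and $\Lambda(y)\cdot K$ lie in $T_yM$, because $\pi$ takes values in $M$ and $D\pi\,\sigma$ vanishes there.

**The slow cost.** Fix $y\in M$ and evaluate all coefficients at $y$. An $m\times r$ gain matrix $F$ is *admissible* if $A+\sigma F$ is stable. Let $R$ then be the solution of

$$(A+\sigma F)R+R(A+\sigma F)^T+\sigma\sigma^T=0.\tag{2.4}$$

Define, with $\inf\emptyset=\infty$,

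$$L(y,v)=\inf\big\{\tfrac12\operatorname{tr}FRF^T:\ F\text{ admissible},\ v=h+\Lambda\cdot(RF^T)\big\}.\tag{2.5}$$

Informally, if $\xi_n$ is biased to have mean $Fz_n$, then $z_n$ has covariance $\epsilon R$ and $y_n$ moves by $\epsilon^2v$ per step. Let $R_*(y)$ be the solution of (2.4) for $F=0$, and put

$$\Sigma(y)=\sum_j\Lambda_jR_*\Lambda_j^T.\tag{2.6}$$

The range of $\Sigma(y)$ is that of the linear map $F\mapsto\Lambda\cdot(R_*F^T)$.

**Mixed paths.** A *mixed path* is a finite sequence of legs, each starting where the preceding one ends. There are three kinds of legs:

1. A *fast leg* is a solution of (2.1) in $\mathcal O$ on a finite interval. It costs $\int\ell(u)ds$.
2. A *relaxation* is the orbit with $u=0$ from $x$ to $\pi(x)$, end point included. It costs nothing.
3. A *slow leg* is an absolutely continuous $\phi:[0,t]\to M$. It costs $\int_0^tL(\phi,\dot\phi)ds$.

Consecutive fast legs are merged. The *cost* of the path is the sum of the costs of its legs. Its *duration* is the total time of its slow legs only.

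For $V\subset\mathcal O$, $Z\subset G$ and $J\subset[0,\infty)$, let $I(x;V,Z,J)$ be the infimum of the costs of mixed paths which start at $x$, stay in $V$, end in $Z$ and have duration in $J$. The next three sections show that $I$ governs the probability of

$$\mathcal E(V,Z,J)=\{\text{for some }n:\ \epsilon^2n\in J,\ X_n\in Z,\ X_0,\dots,X_n\in V\}.$$

## III. Properties of the Cost

Call $(t,\Gamma)$ *feasible at* $y\in M$ if $t\ge0$, the matrix $\Gamma=\begin{pmatrix}R&K\\K^T&N\end{pmatrix}$ is nonnegative definite, and

$$AR+RA^T+\sigma K^T+K\sigma^T+t\sigma\sigma^T=0.\tag{3.1}$$

Let $\Theta=\Theta(y)$ be the positive definite solution of $\Theta A+A^T\Theta=-I$. Multiply (3.1) by $\Theta$, take the trace, and use $|K|^2\le\operatorname{tr}R\operatorname{tr}N$. This gives, locally uniformly in $y$,

$$\operatorname{tr}R\le C(t+\operatorname{tr}N).\tag{3.2}$$

In degenerate cases the optimal gain need not be continuous in $y$, so we use open loop controls instead. A *mode* is a triple of matrices $\mu=(A_0,B_0,F)$ with $A_0$ stable. With $w$ a standard Wiener process, take the stationary solution of

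$$d\zeta=A_0\zeta\,ds+B_0dw,\qquad u=F\zeta,\qquad dz=A(y)z\,ds+\sigma(y)(u\,ds+dw).\tag{3.3}$$

Put $c_\mu=\frac12E|u|^2$ and $v_\mu(y)=h(y)+\Lambda(y)\cdot Ezu^T$. Then $v_\mu$ is a smooth vector field on $M$, and $c_\mu$ does not depend on $y$.

**Lemma 1.** *(i) If $(t,\Gamma)$ is feasible at $y$ and $t>0$, there is a mode with $tv_\mu(y)=th(y)+\Lambda(y)\cdot K$ and $tc_\mu\le\frac12\operatorname{tr}N$.*

*(ii) $L(y,v)=\min\{c_\mu:v_\mu(y)=v\}$. The function $L$ is lower semicontinuous, and convex in $v$.*

*(iii) On a compact subset of $M$, the supremum and the Lipschitz constant of $v_\mu-h$ are at most $C(\sqrt{c_\mu}+c_\mu)$, with $C$ independent of $\mu$.*

**Proof.** Let $F=K^TR^+$, with $R^+$ the pseudo-inverse. Since $\Gamma\ge0$, we have $K=RF^T$ and $N\ge FRF^T$. So $R/t$ solves (2.4). Suppose that $q^*(A+\sigma F)=\lambda q^*$ with $q\ne0$ and $\operatorname{Re}\lambda\ge0$. Then $2\operatorname{Re}\lambda\,q^*Rq+t|\sigma^Tq|^2=0$. Hence $\sigma^Tq=0$ and $q^*A=\lambda q^*$, which is impossible. Thus $F$ is admissible. An admissible $F$ defines the mode $(A+\sigma F,\sigma,F)$, for which $z=\zeta$ at the given $y$. This proves (i).

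Conversely, by Itô's formula the covariance of $(z,u)$ in (3.3) is feasible with $t=1$. So gains, modes and feasible pairs $(1,\Gamma)$ all give the same infimum. The last description and (3.2) yield attainment, lower semicontinuity and convexity.

For (iii), note that $z$ is the convolution of $u\,ds+dw$ with $e^{sA(y)}\sigma(y)$. This kernel and its Lipschitz constant in $y$ decay exponentially in $s$. So the $L^2$ norm of $z$, and its Lipschitz constant in $y$, are at most $C(1+\sqrt{c_\mu})$. Now apply the Schwarz inequality. Q.E.D.

In particular,

$$|v-h(y)|\le C\big(\sqrt{L(y,v)}+L(y,v)\big).\tag{3.4}$$

The point of the next lemma is that its constants do not depend on the length of the time interval.

**Lemma 2.** *Let $V\subset\mathcal O$ be compact and $e_0<\infty$. There are $\rho_1>0$ and $C$ with the following property. Let $x(\cdot)$ be a fast leg in $V$ on $[0,\lambda]$, of finite cost and energy $e\le e_0$. Let $\tilde x(\cdot)$ solve (2.1) with the same control, where $d=|\tilde x(0)-x(0)|\le\rho_1$. Then $|\tilde x-x|\le Cd$ on $[0,\lambda]$. If both paths start on $M$, the displacements $\Phi=\pi(x(\lambda))-x(0)$ and $\tilde\Phi=\pi(\tilde x(\lambda))-\tilde x(0)$ satisfy*

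$$|\Phi|\le Ce,\qquad|\tilde\Phi-\Phi|\le Ced.\tag{3.5}$$

**Proof.** Suppose first that $|z(0)|$, $e$ and $d$ are at most a small constant $c_0$. Near $M$, (2.1) reads

$$\dot y=\Lambda(x)\cdot(zu^T),\qquad\dot z=A(x)z+B(x)u.$$

Let $\Theta=\Theta(y(0))$. While $x$ stays in a small fixed ball about $y(0)$, the derivative of $z^T\Theta z$ is at most $-\frac12|z|^2+C|u|^2$. Hence

$$\sup|z|^2+\int|z|^2ds+\sup|y-y(0)|\le C(|z(0)|^2+e).\tag{3.6}$$

For small $c_0$, neither $x$ nor $\tilde x$ can leave the ball. Writing $\Delta$ for the difference of the two paths, we get

$$\frac d{ds}\Delta z^T\Theta\Delta z\le-\tfrac12|\Delta z|^2+C(|z|^2+|u|^2)|\Delta x|^2,$$
$$|\Delta\dot y|\le C|u|\,(|\Delta z|+|z||\Delta x|).$$

So $|\Delta y|^2+\Delta z^T\Theta\Delta z$ grows at exponential rate at most $C(|z|^2+|u|^2)$, and $\sup|\Delta x|\le Cd$. If both paths start on $M$, the first inequality now gives $\int|\Delta z|^2\le Ced^2$. The second then gives $\int|\Delta\dot y|\le Ced$. This proves (3.5) in the present case.

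In general, divide time into windows of a fixed length. Choose this length, and then $c_1\le c_0/2$, so that a path in $V$ has $|z|\le c_0$ at the end of any window of energy at most $c_1$. Set aside the first window, the last one, those of energy greater than $c_1$, and their successors. Their number is bounded. On each of them distances grow by a bounded factor, by the monotonicity of the normal cone of $G$. The other windows can be grouped into a bounded number of runs of energy at most $c_0$, to which the first case applies. Thus $|\tilde x-x|\le Cd$ if $\rho_1$ is small. For $e>c_0$, (3.5) follows from this and the Lipschitz property of $\pi$. Q.E.D.

A mixed path is *simple* if each slow leg solves $\dot y=v_\mu(y)$ for some mode. We charge such a leg at the rate $c_\mu$, which is at least $L$. The controls and modes of a simple path can be applied from nearby initial points (on $M$, if the path starts on $M$), with the same cost and duration. The resulting path depends continuously on the initial point.

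**Lemma 3.** *Any mixed path of finite cost can be approximated arbitrarily well by simple paths with the same initial point and duration. The approximation is uniform on each leg, and the excess cost is arbitrarily small.*

**Proof.** Divide a slow leg $\phi$ into at most $C/\delta$ intervals, on each of which $\int(1+L)\le\delta$. Consider one of them, with length $t$ and initial point $\bar y$. By (3.4), $|\phi-\bar y|\le C\delta$ on it. By Lemma 1(ii) and (iii), the point $(\dot\phi,L(\phi,\dot\phi))$ is within $C\delta(1+L(\phi,\dot\phi))$ of the epigraph of $L(\bar y,\cdot)$. This set is closed and convex. So Jensen's inequality gives a mode with

$$tv_\mu(\bar y)=\int\dot\phi\,ds+O(\delta^2),\qquad tc_\mu\le\int L\,ds+O(\delta^2).$$

The time $t$ map of $v_\mu$ has Lipschitz constant at most $e^{C\delta}$, and it sends $\bar y$ to within $O(\delta^2)$ of the next division point. Summing, the errors in position and cost are $O(\delta)$. The later legs depend continuously on their initial points. Q.E.D.

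## IV. Estimates for the Discrete Process

The first estimate is of a known type; compare [1, Theorem 3] and [15]. Put $\xi^\epsilon(s)=\xi_{[s/\epsilon]}$.

**Lemma 4.** *Let $x(\cdot)$ solve (2.1) with finite cost on $[0,\lambda]$, and let $|\int_0^s(\xi^\epsilon-u)|\le\gamma$ for $s\le\lambda$. Then for $\epsilon n\le\lambda$,*

$$|X_n-x(\epsilon n)|^2\le C_\lambda\big(|X_0-x(0)|^2+\gamma+\epsilon\big).$$

**Proof.** Let $x^\epsilon$ be the linear interpolation of $\{X_n\}$, and $\Delta=x^\epsilon-x$. The correction made by $\Pi_G$ at step $n$ is $O(\epsilon)$ and is normal to $G$ at $X_{n+1}$. The monotonicity of the normal cone gives

$$\frac d{ds}|\Delta|^2\le C|\Delta|^2+C\epsilon+2\Delta^T\sigma(x)(\xi^\epsilon-u).$$

Since $\Delta^T\sigma(x)$ is Lipschitz in $s$, integration by parts bounds the integral of the last term by $C_\lambda\gamma$. Apply Gronwall's inequality. Q.E.D.

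Let $P$ be the law of the noise over $O(\epsilon^{-2})$ steps. Let $Q$ be another law, with relative entropy $H(Q|P)=O(1/\epsilon)$. Under $Q$, let $u_n$ and $H_n$ be the mean and the relative entropy of the conditional law of $\xi_n$ given the past. Put $\eta_n=\xi_n-u_n$. Then

$$\ell(u_n)\le H_n,\qquad E_Q\sum H_n=H(Q|P).\tag{4.1}$$

Fix a compact $Y\subset M$. Consider the following finite list of predictable scalars $\varphi_n$: the constant $1$; the components of $z_n$ and of the auxiliary process $\zeta_n$ used in Section V; and the products of these components with the entries of $B(X_n)$ and $\Lambda_j(X_n)$. All but the first are set to zero when $X_n$ is outside a small fixed neighborhood of $Y$. A sample path is *regular* if, for every interval of indices and every $\varphi$ in the list, we have componentwise

$$\Big|\epsilon\sum\varphi_n\eta_n\Big|\le\epsilon^{1/4}\Big(1+\epsilon\sum\varphi_n^2\Big),\qquad\Big|\epsilon^2\sum(\xi_n\xi_n^T-I)\Big|\le\epsilon^{1/4}.\tag{4.2}$$

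The $Q$-probability of the regular paths tends to one. Indeed, by Hoeffding's lemma, $\exp(\pm\sqrt\epsilon\sum\varphi_n\eta_n-C\epsilon\sum\varphi_n^2)$ is a supermartingale for each component. So for each of the $O(\epsilon^{-2})$ initial indices, the first bound fails with probability at most $C\exp(-\epsilon^{-1/4})$. In the second bound, the supremum of the martingale part has mean $O(\epsilon)$, by Doob's inequality. By Pinsker's inequality the remainder is at most $C\epsilon^2\sum\sqrt{H_n}$, which has mean $O(\sqrt\epsilon)$.

For an interval $i\le n<j$, define

$$t=\epsilon^2(j-i),\quad R=\epsilon\sum z_nz_n^T,\quad K=\epsilon\sum z_nu_n^T,\quad N=\epsilon\sum u_nu_n^T.\tag{4.3}$$

Its *energy* is $\operatorname{tr}N$ and its *size* is $t+\operatorname{tr}N$.

**Lemma 5.** *Let $\delta$ be small and $\epsilon\le\epsilon_0(\delta)$. On a regular path, consider an interval of size at most $\delta$, with $y_i\in Y$ and $|z_i|^2\le\delta$. Then $|z_n|^2+|y_n-y_i|+\operatorname{tr}R\le C\delta$ for $i\le n\le j$. With the coefficients evaluated at $y_i$,*

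$$y_j-y_i=th+\Lambda\cdot K+O(\delta^{3/2}),\tag{4.4}$$
$$AR+RA^T+\sigma K^T+K\sigma^T+t\sigma\sigma^T=z_jz_j^T-z_iz_i^T+O(\delta^{3/2}).\tag{4.5}$$

**Proof.** Near $Y$ the projection is inactive. By Taylor's formula and (2.2), with coefficients at $X_n$,

$$y_{n+1}-y_n=\epsilon\Lambda\cdot(z_n\xi_n^T)+\tfrac12\epsilon^2D^2\pi[\sigma\xi_n,\sigma\xi_n]+O(\epsilon^2|z_n|+\epsilon^3),$$
$$z_{n+1}-z_n=\epsilon Az_n+\epsilon B\xi_n+O(\epsilon^2).$$

Consider an initial part of the interval on which $|X_n-y_i|\le\rho$, and sum the increments of $y_n$ and $z_nz_n^T$ over it. In the terms of order $\epsilon$, write $\xi_n=u_n+\eta_n$ and remove $\eta_n$ by the first bound in (4.2). Then freeze the coefficients at $y_i$ and use the second bound. We obtain (4.4) and (4.5) for this part, with errors at most

$$C(\rho+\epsilon^{1/4})(\delta+\operatorname{tr}R)+C\epsilon^{1/4}.\tag{4.6}$$

First let $\rho$ be a small constant. Multiplying (4.5) by $\Theta$, as for (3.2), gives $\operatorname{tr}R+|z_n|^2\le C\delta$. Then (4.4) gives $|y_n-y_i|\le C\delta$. Hence $X_n$ stays within $C\sqrt\delta$ of $y_i$ on the whole interval. Now use (4.6) with $\rho=C\sqrt\delta$. Q.E.D.

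## V. Large Deviations Results

**Theorem 1.** *Assume (A1)–(A3). Let $\epsilon\to0$ along any sequence, with $X_0=x_\epsilon\to x\in\mathcal O$. If $V\subset\mathcal O$, $Z$ and $J$ are relatively open, then*

$$\varliminf\epsilon\log P\{\mathcal E(V,Z,J)\}\ge-I(x;V,Z,J).\tag{5.1}$$

*If $V\subset\mathcal O$, $Z$ and $J$ are compact, then*

$$\varlimsup\epsilon\log P\{\mathcal E(V,Z,J)\}\le-\lim_{\delta\downarrow0}I(x;V_\delta,Z_\delta,J_\delta).\tag{5.2}$$

*The right sides are unchanged if only simple paths are used.*

**Proof.** The last assertion follows from Lemma 3.

**Part 1. Proof of (5.1).** Fix a simple path of cost $S$ which satisfies the constraints. We construct $Q$ such that $\epsilon H(Q|P)\le S+o(1)$, and such that the iterates follow each leg up to an error tending to zero in $Q$-probability. Then $Q(\mathcal E)\to1$, and (5.1) follows from the entropy inequality

$$\log P(\mathcal E)\ge-\big(H(Q|P)+\log2\big)/Q(\mathcal E).$$

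On a fast leg, let $u_n$ be the average of the control over the $n$th step. Give $\xi_n$ a law with mean $u_n$ and relative entropy $\ell(u_n)$. Lemma 4 gives the tracking, and Jensen's inequality gives the entropy bound. On a relaxation, use the original law for $\lambda_\epsilon/\epsilon$ steps, where $\lambda_\epsilon\to\infty$ slowly enough. These legs take $o(\epsilon^{-2})$ steps.

Now take a slow leg with mode $\mu=(A_0,B_0,F)$ and duration $T$. For $[T/\epsilon^2]$ steps, run the recursion

$$\zeta_{n+1}=\zeta_n+\epsilon A_0\zeta_n+\epsilon B_0\eta_n,$$

started at $0$. Let $u_n=F\zeta_n$ if $|\zeta_n|\le\epsilon^{1/3}$, and $u_n=0$ otherwise. Give $\xi_n$ the conditional density $1+u_n\cdot\xi$ with respect to its original law. Its mean is then $u_n$, its covariance is $I+o(1)$, and $H_n=(\frac12+o(1))|u_n|^2$. Hence $E_Q|F\zeta_n|^2\le\epsilon(2c_\mu+o(1))$, and the leg contributes at most $Tc_\mu+o(1)$ to $\epsilon H(Q|P)$.

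By Azuma's inequality, $\max|\zeta_n|\le\epsilon^{1/3}$ with probability tending to one. Work on regular paths with this property, and let $Y$ be a compact neighborhood of the leg in $M$. Apply Lemma 4 on successive windows over which the uncontrolled flow halves $|z|$. This shows that $z_n=o(1)$ uniformly, as long as $y_n\in Y$.

Take an interval with $t=\epsilon^2(j-i)$ small and fixed. Put $R_1=\epsilon\sum\zeta_n\zeta_n^T$ and $R_2=\epsilon\sum z_n\zeta_n^T$. Summing the increments of $\zeta_n\zeta_n^T$ and using (4.2) gives

$$A_0R_1+R_1A_0^T+tB_0B_0^T=o(1)(1+\operatorname{tr}R_1).$$

Thus $R_1=tE\zeta\zeta^T+o(1)$, in the notation of (3.3). The interval therefore has size $O(t)$, and Lemma 5 applies. Summing the increments of $z_n\zeta_n^T$ as in that lemma gives

$$A(y_i)R_2+R_2A_0^T+\sigma(y_i)(FR_1+tB_0^T)=O(t^{3/2}).$$

With zero on the right, this is the equation satisfied by $tEz\zeta^T$ and $tE\zeta\zeta^T$. It is uniquely solvable for $R_2$, since $A(y_i)$ and $A_0$ are stable. As $K=R_2F^T$, (4.4) becomes

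$$y_j-y_i=tv_\mu(y_i)+O(t^{3/2}).$$

This is a consistent difference scheme for $\dot y=v_\mu(y)$. Letting $\epsilon\to0$ and then $t\to0$ gives the tracking.

**Part 2. Choice and division of a sample path.** Suppose that the left side of (5.2) exceeds $-S$. We construct mixed paths which nearly satisfy the constraints and whose cost exceeds $S$ by arbitrarily little.

Let $Q=P(\,\cdot\mid\mathcal E)$. Along a subsequence, $\epsilon H(Q|P)=-\epsilon\log P(\mathcal E)\le S'<S$. By (4.1) and Markov's inequality, $\epsilon\sum\ell(u_n)\le S$ with $Q$-probability at least $1-S'/S$. So for each small $\epsilon$ in the subsequence there is a regular sample path in $\mathcal E$ with this bound. Fix it, and stop it at an index which realizes $\mathcal E$. Its total size is at most $C$. Here $Y$ is a compact neighborhood of $\pi(V)$ in $M$. The rest of the proof is deterministic.

Fix a small $\delta$, and divide the indices into windows of $[\lambda/\epsilon]$ steps. Call a window *calm* if its energy is at most $\delta'$. By Lemma 4 we can choose $\lambda$ large, and then $\delta'$ small, so that for small $\epsilon$

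$$|z_n|\le\delta^2\quad\text{at the end of each calm window.}\tag{5.3}$$

Cut the path at the ends of the calm windows, and call the parts *cells*. At most $C/\delta'$ windows are not calm, so each cell has at most $\lambda_1/\epsilon$ steps, where $\lambda_1$ is independent of $\epsilon$.

The first cell, the last cell, and each cell of size greater than $\delta/2$ is called a *fast piece*. Group the other cells consecutively into *slow pieces* of size at most $\delta$, each as long as possible. A slow piece either has size at least $\delta/2$ or is followed by a fast piece. So there are at most $C/\delta$ pieces.

**Part 3. Replacement of a slow piece.** Let $K'$ and $N'$ be defined by (4.3), with $u_n$ replaced by $0$ whenever $|u_n|>\delta^{1/4}$. By Lemma 5 and the expansion of $\ell$,

$$|K-K'|\le C\delta^{1/2}\delta^{-1/4}\operatorname{tr}N\le C\delta^{5/4},\qquad\tfrac12\operatorname{tr}N'\le(1+C\delta^{1/4})\,\epsilon\sum\ell(u_n).$$

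The matrix $\Gamma'$ with blocks $R,K',N'$ is nonnegative definite. By (4.5) and (5.3), the pair $(t,\Gamma')/\delta$ is bounded and satisfies (3.1) at $y_i$ up to $O(\delta^{1/4})$.

By compactness there is a function $\kappa(\delta)\ge\delta^{1/4}$, tending to zero with $\delta$, such that $(y_i,t/\delta,\Gamma'/\delta)$ is within $\kappa(\delta)$ of a triple which is exactly feasible. We can make its time component positive by adding a small multiple of the feasible pair $(1,\operatorname{diag}(R_*,0))$. Lemma 1(i), Lemma 1(iii) and (4.4) now give a mode $\mu$ and a time $\hat t$ with

$$|\hat t-t|+|y_j-y_i-\hat tv_\mu(y_i)|\le C\delta\kappa(\delta),\qquad\hat tc_\mu\le\epsilon\sum\ell(u_n)+C\delta\kappa(\delta).\tag{5.4}$$

Moreover $\hat t(1+c_\mu)\le C\delta$.

**Part 4. Concatenation.** Build a simple path from $x$ as follows. For a slow piece, follow $v_\mu$ for the time $\hat t$. For a fast piece, apply the step function control $u_n$ in (2.1), and then relax unless the piece is the last.

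Let $d_l$ be the distance between the new path and $y_n$ at the end of the $l$th piece. By Lemma 4, $d_1\to0$ as $\epsilon\to0$. Across a slow piece, (5.4) and Lemma 1(iii) give

$$d_{l+1}\le e^{C\delta}d_l+C\delta\kappa(\delta).$$

Consider a fast piece of energy $e$ starting at index $i$. By Lemma 4, the solution of (2.1) from $X_i$ stays within $o(1)$ of the iterates. By Lemma 2 and (5.3), the solution from $y_i$ stays within $C\delta^2+o(1)$ of them. Then (3.5) gives

$$d_{l+1}\le(1+Ce)d_l+C\delta^2+o(1).$$

The total energy is bounded and there are at most $C/\delta$ pieces. By induction, $d_l\le C\kappa(\delta)$ for small $\epsilon$. In particular, the paths remain in a fixed compact set on which the lemmas apply. The last piece is handled by the first assertion of Lemma 2.

The new path stays within $C\kappa(\delta)$ of $V$ and ends within $C\kappa(\delta)$ of $Z$. By (5.4), its duration is within $C\kappa(\delta)$ of $J$ and its cost is at most $S+C\kappa(\delta)$. Letting $\delta\to0$ proves (5.2). Q.E.D.

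## VI. Mean Escape Time

Let $D$ be open with $\bar D\subset\mathcal O$, and let $\theta\in D\cap M$ satisfy $h(\theta)=0$. Let $U(Z)$ be the infimum of the costs of mixed paths from $\theta$ to $Z$, of any duration. Define

$$U_*(Z)=\lim_{\delta\downarrow0}U(Z_\delta),\qquad U_D^-=U_*(G\setminus D),\qquad U_D^+=U(G\setminus\bar D).$$

The equality $U_D^-=U_D^+$ plays the role of the continuity condition on $D$ in [1]. For the sublevel sets $\{f<a\}$ of a continuous function it holds for all but countably many $a$, because $U(\{f\ge a\})$ is monotone in $a$.

We use either of two conditions. The first places no further restriction on the noise. The second allows $D$ to contain saddle points of (1.3).

**Case 1.** $Dh(\theta)$ is stable on $T_\theta M$, and $\pi(\bar D)$ lies in the domain of attraction of $\theta$ for (1.3).

**Case 2.** The field $h$ has finitely many zeros in $\pi(\bar D)$, and $\Sigma$ has rank $\dim M$ at each. There is a $C^1$ function $W$ on $M$ with $DW\,h<0$ wherever $h\ne0$. From each point of $\bar D$ there are mixed paths of arbitrarily small cost which end at $\theta$ or outside $\bar D$.

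**Theorem 2.** *Assume (A1)–(A3) and either case. Let $X_0=x$, where the relaxation from $x$, followed by the solution of (1.3), stays in $D$ and tends to $\theta$. Then (1.4) holds. If $U_D^-=U_D^+$, then $\epsilon\log\tau_D$ also converges in probability to the common value. If $Z\subset G\setminus D$ is closed and $U_*(Z)>U_D^+$, then $P\{X_{\tau_D}\in Z\}\to0$.*

**Proof.** Theorem 1 allows varying initial points, so by compactness its bounds can be made uniform over $\bar D$. We use this without further comment. Fix $\alpha>0$.

**Part 1. The upper bound.** Let $U_D^+<\infty$, and take a simple path from $\theta$ to $G\setminus\bar D$ of cost less than $U_D^++\alpha$. Its controls and modes work from all points of $M$ near $\theta$. In either case, then, $G\setminus\bar D$ can be reached from each point of $\bar D$ at cost less than $U_D^++2\alpha$. By (5.1) there is a $T_1$ such that, from any point of $\bar D$, escape within $T_1/\epsilon^2$ steps has probability at least $\exp(-(U_D^++3\alpha)/\epsilon)$. The Markov property gives the last inequality in (1.4).

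**Part 2. Time spent away from the zeros.** Let $\theta_0=\theta,\theta_1,\dots,\theta_k$ be the zeros of $h$ in $\pi(\bar D)$. Fix a small compact neighborhood $D'\subset\mathcal O$ of $\bar D$.

In Case 1, $k=0$. Define $W(y)=\int_0^\infty|y(t)-\theta|^2dt$ along the solution of (1.3) from $y$. This function is $C^1$, with $DW\,h=-|y-\theta|^2$ and $|DW|\le C|y-\theta|$ on $\pi(D')$. By (3.4), on a slow leg

$$\dot W\le-\tfrac12|y-\theta|^2+CL.\tag{6.1}$$

In both cases, a slow leg which is close enough to $\bar D$, and at distance at least $\rho/2$ from the $\theta_i$, satisfies $\dot W\le-c_\rho+C_\rho L$ with $c_\rho>0$. By (3.5), a fast leg starting on $M$ changes $W\circ\pi$ by at most $C$ times its cost. A first leg starting off $M$ changes it by a bounded amount, and relaxations do not change it. Hence a mixed path of duration $T$ whose slow legs are all of this kind has

$$\text{cost}\ge c'_\rho T-C'_\rho,\qquad c'_\rho>0.\tag{6.2}$$

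**Part 3. Chains of paths.** Let $Z\subset G\setminus D$ be closed and $0<S<U_*(Z)$. Choose $\delta$ with $U(Z_\delta)>S$. Put $M_i=\{y\in M:|y-\theta_i|\le\rho\}$. A *chain* consists of at most $k+1$ simple paths in $D'$, with the following properties. The first starts in $M_0$. Each but the last ends within $2\rho$ of some $\theta_i$, and the next one starts in that $M_i$. The last ends in $Z_{\delta/2}$. We claim that, for small $\rho$, every chain costs at least $S-\alpha$.

In Case 2, the derivative of $F\mapsto\Lambda\cdot(RF^T)$ at $F=0$ maps onto $T_{\theta_i}M$. By the implicit function theorem, $L(y,v)\le C|v-h(y)|^2$ for $y$ near $\theta_i$ and small $v\in T_yM$. So the gaps in the chain, including the initial gap from $\theta$, can be filled by relaxations and slow legs of total cost $O(\rho^2)$. The claim follows.

In Case 1 the chain is a single path. Suppose that it costs at most $S$, and apply its controls and modes from $\theta$. Choose a Euclidean norm in which

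$$\langle y-\tilde y,h(y)-h(\tilde y)\rangle\le-c|y-\tilde y|^2$$

for $y,\tilde y\in M$ in a fixed neighborhood of $\theta$, with $c>0$. On slow legs in this neighborhood, Lemma 1(iii) shows that the distance between the two paths grows at rate at most $-c+C(\sqrt{c_\mu}+c_\mu)\le C'c_\mu$. Elsewhere the rate is at most $C(1+c_\mu)$, and by (6.1) the total time spent there is bounded. By (3.5), the fast legs together contribute a bounded factor, and Lemma 2 also covers a final fast leg. So the paths stay within $C\rho$ of each other, with $C$ independent of the duration. For small $\rho$ this contradicts $U(Z_\delta)>S$.

**Part 4. The lower bound.** Fix such a $\rho$, and put

$$\Omega_i=\{x:\ \pi(x)\in M_i,\ |x-\pi(x)|\le\rho'\},\qquad0<\rho'<\rho.$$

For small $\rho$ these sets are disjoint. We have three estimates for small $\epsilon$.

(a) By (6.2) and (5.2) there is a $T$, independent of $\rho'$, such that staying in $\bar D\setminus\bigcup\Omega_i$ for $T/\epsilon^2$ steps has probability at most $e^{-S/\epsilon}$.

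(b) Consider a passage from $\Omega_i$ to $\Omega_j$, or from $\Omega_i$ to $Z$, which takes at most $(T+1)/\epsilon^2$ steps and stays in $D$ before its last step. Let $p$ be the infimum of the costs of the corresponding links of a chain. If $\rho'$ is small, the passage has probability at most $\exp(-(\min(p,S)-\alpha)/\epsilon)$. Otherwise there would be initial points converging to a point of $M_i$ which violate (5.2). Fix such a $\rho'$.

(c) By (5.1), from any point of $\bar D$ the process enters $\Omega_0$ or leaves $D$ within $O(\epsilon^{-2})$ steps with probability at least $e^{-\alpha/\epsilon}$. So the probability of doing neither in $n_1=[e^{2\alpha/\epsilon}]$ steps is at most $e^{-S/\epsilon}$.

Start in $\Omega_0$, and suppose that $\tau_D=n$ and $X_n\in Z$. By (a) and (c), outside an event of probability $(n_1+2)e^{-S/\epsilon}$, the last visit to $\Omega_0$ was within $n_1$ steps of $n$, and no stay of the kind in (a) has occurred since. Follow the path from that visit until it enters some $\Omega_j$ or escapes. In the first event, go to its last visit to $\Omega_j$ and repeat.

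This produces at most $k+1$ passages of the kind in (b), on non-overlapping time intervals. There are at most $Cn_1^{2k+2}$ choices of their labels and end times. By the Markov property and Part 3,

$$P\{\tau_D=n,\ X_n\in Z\}\le\exp\big(-(S-C\alpha)/\epsilon\big)\tag{6.3}$$

for all $n$, where $C$ depends only on $k$.

For the given $x$, apply Part 1 of the proof of Theorem 1 to the uncontrolled path, for which $Q=P$. It shows that $\Omega_0$ is reached before $\tau_D$ with probability tending to one. Summing (6.3) with $Z=G\setminus D$ gives $P\{\epsilon\log\tau_D\le S'\}\to0$ for each $S'<U_D^-$. This proves the first inequality in (1.4). By Part 1 above and Markov's inequality, $P\{\epsilon\log\tau_D>U_D^++\alpha\}\to0$. This gives the convergence in probability and, together with (6.3), the last assertion. Q.E.D.

The quantity $S_D(\theta)$ in (1.2) is the least cost of a single fast leg from $\theta$ to $G\setminus D$. Since $\theta$ is not isolated for the mean ODE, the theorem of [1] does not apply here. The next result shows that its formula does not extend either.

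**Corollary.** *Assume (A1)–(A3). Let $h(\theta)=0$, let $Dh(\theta)$ be stable on $T_\theta M$, and let $\Sigma(\theta)\ne0$. Fix a small $\rho$, and put $D=\{x:|\pi(x)-\theta|<a,\ |x-\pi(x)|<\rho\}$. Then for all small $a$ and $X_0=\theta$,*

$$\varlimsup_\epsilon\epsilon\log E\tau_D\le Ca^2,\qquad S_D(\theta)\ge a/C.$$

**Proof.** The second inequality follows from (3.6). For the first, choose $F$ with $q=\Lambda(\theta)\cdot(R_*F^T)\ne0$. The mode $(A(\theta),\sigma(\theta),sF)$ has cost $O(s^2)$ and vector field $h(y)+sq+O(s^2+s|y-\theta|)$. In a small fixed time it moves $\theta$ a distance at least $s/C$. Take $s$ to be a fixed multiple of $a$, and apply Theorem 2. Q.E.D.

## VII. An Example, Remarks and Extensions

**7.1. Least squares with label noise.** Identify $R^2$ with the complex plane, and write $x=(w,s)\in R^2\times R$. Take smooth functions $a(s)>0$ and $\vartheta(s)$, and the model

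$$g(x)=\sqrt{a(s)}\,e^{i\vartheta(s)}w.$$

Let (1.1) be projected stochastic gradient descent for the sample loss $\frac12|g(x)-\xi|^2$, where $\xi$ is uniform on $\{-1,1\}^2$ and $G=\{|w|\le1,\ |s|\le s_*\}$.

Up to a constant the mean loss is $\frac12a(s)|w|^2$. Assumptions (A1)–(A3) hold with $M=\{w=0,\ |s|<s_*\}$. On $M$, the Hessian and the noise covariance both equal $\operatorname{diag}(a,a,0)$. None of these depends on $\vartheta$. Put

$$k=\frac{a'}{2a},\qquad\omega=\vartheta',\qquad p=\frac{2k}{k^2+\omega^2},\qquad p^\pm=\max(\pm p,0).$$

**Theorem 3.** *Suppose that $\omega>0$, that $k$ has finitely many zeros, and that $k(-s_*)<0<k(s_*)$. Let $-s_*<s_-<s_0<s_+<s_*$, where $s_0$ is the only local minimum of $a$ in $(s_-,s_+)$, and let $|k|\le\omega$ on $[s_-,s_+]$. Then for $D=G\cap\{s_-<s<s_+\}$ and $X_0=(0,s_0)$,*

$$\lim_\epsilon\epsilon\log E\tau_D=\min\Big\{\int_{s_0}^{s_+}p^+ds,\ \int_{s_-}^{s_0}p^-ds\Big\}.\tag{7.1}$$

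*If the two integrals differ, escape is through the cheaper end with probability tending to one.*

**Proof.** Put $\hat u=e^{-i\vartheta}u$. Apart from the projection, which for $|s|<s_*$ only reduces $|w|$, (2.1) is

$$\dot w=-aw+\sqrt a\,\hat u,\qquad\dot s=-ak|w|^2+\sqrt a\,\big((k+i\omega)w\big)\cdot\hat u.\tag{7.2}$$

The $s$-coordinate of $\pi$ is $s-\frac12k|w|^2+O(|w|^4)$. Hence $h=-ak$ and $\Sigma=a\omega^2$ on $T_yM$. A mode has velocity $v=-ak+\sqrt a\,\omega E[(iw)\cdot\hat u]$, where $w$ is now the first component of $z$ in (3.3).

The gain $\hat u=\sqrt a(\alpha+i\beta)w$ is admissible for $\alpha<1$. It gives $E|w|^2=1/(1-\alpha)$, and so

$$v=\frac{a[\omega\beta-k(1-\alpha)]}{1-\alpha},\qquad c=\frac{a(\alpha^2+\beta^2)}{2(1-\alpha)}.$$

Thus all velocities are available, and short intervals can be crossed at small cost. Motion in the direction of decreasing $a$ is free. It follows that Case 2 holds with $W=a$. The sign conditions at $\pm s_*$ ensure $\bar D\subset\mathcal O$.

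Since $|k|\le\omega$, we have $kp\le1$. Where $k\ne0$, take $\beta=\omega p$ and let $\alpha\uparrow kp$. Then $v$ has the sign of $k$, and $c/v\to p$. So $U_D^+$ is at most the right side of (7.1).

For the converse, let $q$ lie between $0$ and $p$. By (7.2),

$$q\dot s\le a|w|^2\big[-qk+\tfrac12q^2(k^2+\omega^2)\big]+\tfrac12|u|^2\le\tfrac12|u|^2.\tag{7.3}$$

For this noise $\frac12|u|^2\le\ell(u)$. For any mode, the trace of the $w$-block of (3.1) gives $a=aE|w|^2-\sqrt a\,E[w\cdot\hat u]$. So $v$ is the expectation of the expression for $\dot s$ in (7.2), and (7.3) gives $qv\le c_\mu$. Take $q=p^+$, and then $q=-p^-$. The cost of any mixed path to either end is then at least the corresponding integral, and the same holds in the limit for paths approaching that end. Apply Theorem 2. Q.E.D.

For instance, let $a=e^{s^2}$, $s_\pm=\pm1$, and let $\omega\ge1$ be constant. Then

$$\lim_\epsilon\epsilon\log E\tau_D=\log(1+\omega^{-2}).$$

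On the other hand, completing the square in (7.2) shows that $\frac12|w|^2\pm\operatorname{arcsinh}(s/\omega)$ increases along a fast leg at rate at most $\frac12|u|^2$. So $S_D(\theta)\ge\operatorname{arcsinh}(1/\omega)$. For $\omega=1$ the mean escape time is $2^{(1+o(1))/\epsilon}$, while (1.2) would give at least $(1+\sqrt2)^{(1+o(1))/\epsilon}$.

Now let $a$ have exactly two local minima $s_1<s_2$, separated by a maximum $\bar s$, with $a(s_1)<a(s_2)$. The minimum at $s_1$ is the flatter. Keep $\omega$ fixed outside $(s_1,s_2)$. Make it large on most of $(\bar s,s_2)$, and larger still on most of $(s_1,\bar s)$. Apply Theorem 3 to an interval ending at $s_2$ and to one starting at $s_1$. With probability tending to one, each escape is a passage to the other minimum, and the passage from $s_1$ to $s_2$ is exponentially faster than the return. Thus flatness, which determines (1.3), does not determine relative stability.

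**7.2. Computation of the slow cost.** By Lemma 1, $L(y,v)$ is the value of a semidefinite program. There is also a Riccati formula of the type in [11]. For a covector $p$, let $\Lambda_p$ be the matrix with columns $\Lambda_j^Tp$. Suppose that the symmetric matrix $\Psi$ solves

$$\Psi A+A^T\Psi+(\Psi\sigma+\Lambda_p)(\Psi\sigma+\Lambda_p)^T=0,$$

and that $F_p=(\Psi\sigma+\Lambda_p)^T$ is admissible. Multiply (2.4) by $\Psi$ and take the trace. For each admissible $F$, with velocity $v$, this gives

$$p\cdot v-\tfrac12\operatorname{tr}FRF^T=p\cdot h+\tfrac12\operatorname{tr}\sigma^T\Psi\sigma-\tfrac12\operatorname{tr}(F-F_p)R(F-F_p)^T.$$

So the Legendre transform of $L(y,\cdot)$ at $p$ is $p\cdot h+\frac12\operatorname{tr}\sigma^T\Psi\sigma$.

**7.3. Scope.** The constraint may be active on fast legs, but we have assumed that $M$ is interior to $G$. We have not treated manifolds of stationary points in $\partial G$, the correlated noise allowed in [1], or the stationary distribution on all of $G$. The value $U_D^-=\infty$ is allowed. In that case Theorem 2 says only that $E\tau_D$ exceeds $e^{S/\epsilon}$ for every $S$ and all small $\epsilon$.
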